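# Collaborative causal inference with a data-dependent order of sites

Claude

*Autonomous unpublished manuscript*

## Abstract

In a collaborative operation of linked analysis (COLA), the sites of a multicenter study update an inverse probability weighted estimate one after another. The analyst chooses their order, but existing theory treats it as fixed. We determine which estimates can be obtained from one dataset by changing only the order. With $K$ sites and $N$ patients, we assume bounded, independent and identically distributed data, a correct logistic propensity score model, and site sizes growing faster than $\log K$. If each site plugs in the running propensity score, and estimating that score reduces the variance, the order matters at first order even for a fixed number of comparable sites. For joint updating and for the two- and three-round algorithms, under a curvature condition, all $K!$ orders match the centralized estimator if and only if $K=o(N^{1/2})$. When $K\to\infty$ and the relative site sizes have a limiting distribution with mean one, the estimates from these algorithms fill an explicit interval on the scale $K/N$. The site sizes enter only through a constant whose sharp bounds are $1.1913$, attained by equal sites, and $2$. We also show that limited reordering is harmless for these algorithms.

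## 1 Introduction

Multicenter studies often have to estimate a treatment effect without merging patient records. Hu, Shi and Song (2022) proposed COLA for this purpose. Each site receives an estimate and a sensitivity matrix, updates them with its own data, and passes them on. The update comes from streaming data analysis, where time dictates the order. Hospitals have no natural order, and Hu et al. suggest starting with the largest one and rearranging the sites when the first has unsuitable data. How far can the choice of order move the reported effect?

Parallel methods do not raise this question. They combine local estimates symmetrically (Lin and Xi, 2011), but simple averaging generally needs $K=o(N^{1/2})$ to match the centralized, or oracle, estimator (Zhang, Duchi and Wainwright, 2013; Rosenblatt and Nadler, 2016). Their accuracy can be improved by a further round (Huang and Huo, 2015) or by higher derivatives (Montagnani, Coolen and Jonker, 2026). A main attraction of serial updating is that it avoids this restriction on $K$. Its theory was developed by Luo and Song (2020), by Shi and Luo (2021) for causal effects, and by Lee, Choi and Chae (2025) for Bayesian updating. In these works the order does not depend on the data.

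Some effects of order are known elsewhere. Shumailov et al. (2021) attack stochastic gradient descent by reordering its input. A recent preprint shows that exact order invariance of online natural-gradient learning forces an exponential family (arXiv:2612.28764). West (1996) calculates how recursively estimated parameters alter the variance of forecast evaluation statistics, which is the closest precedent for our fixed-order variance formula. We know of no earlier description of the range of a serial estimator over all orders of intact sites.

This paper gives that description for homogeneous sites that are large relative to $\log K$. For the plug-in one-round algorithm, the order generically moves the estimate by a multiple of $K^{1/2}$ standard errors. For the other algorithms it generically moves it by a multiple of $K/N^{1/2}$ standard errors, so a free choice of order brings back the restriction of parallel averaging. The proofs use Hardy's inequality to control all orders at once, and then solve a rearrangement problem to obtain exact constants.

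Section 2 sets out the model and Section 3 defines the algorithms. Section 4 states the main results. Section 5 evaluates the formulas numerically, Section 6 applies them to tests and to the causal odds ratio, and Section 7 concludes. Proofs of the theorems are in the supplementary material at the end.

## 2 Basic setup

Site $j$ holds a nonrandom number $n_j$ of observations $(Y,A,X)$, consisting of an outcome, a binary treatment and covariates. All $N=\sum_jn_j$ observations are independent draws from one fixed distribution. Put $w_j=n_j/N$ and $\mu_a=E\{Y(a)\}$.

### 2.1 Inverse probability weighted estimator

Let $e(X;\gamma)=\operatorname{expit}(X^\top\gamma)$ and $\omega=A/e+(1-A)/(1-e)$. With $\beta=(\alpha,\tau)$ and $\theta=(\gamma,\beta)\in\mathbb R^d$, the estimating function is

$$
\Psi(\theta)=\begin{pmatrix}\Psi^\gamma\\ \Psi^\beta\end{pmatrix}
=\begin{pmatrix}X\{A-e(X;\gamma)\}\\ (1,A)^\top\omega\,\{Y-g(\alpha+\tau A)\}\end{pmatrix}.
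$$

The true value $\theta_0$ satisfies $g(\alpha_0+a\tau_0)=\mu_a$, so $\tau_0$ is the causal effect. Write $\Lambda(\theta)=E\Psi(\theta)$, $H=-\Lambda'(\theta_0)$ and $V=\operatorname{var}\Psi(\theta_0)$.

**Assumption 1.** (a) Consistency and ignorability hold, and $\operatorname{pr}(A=1\mid X)=e(X;\gamma_0)$. (b) $X$ and $Y$ are bounded, $g\in C^3(\mathbb R)$ has $g'>0$, and $\mu_0,\mu_1$ lie in its range. (c) $V$ is positive definite.

The matrix $H$ is then block lower triangular with positive definite diagonal blocks. The oracle estimator $\hat\theta^{\rm ora}$ solves the pooled estimating equation.

Let $(v)_\tau$ denote the last coordinate of $v$, and define

$$
U=\{H_{\beta\beta}^{-1}\Psi^\beta(\theta_0)\}_\tau,\qquad
G(x)=(H_{\beta\beta}^{-1}H_{\beta\gamma}H_{\gamma\gamma}^{-1}x^\gamma)_\tau .
$$

Here $U$ is the influence function when the propensity score is known. The oracle's influence function is $U-G\{\Psi(\theta_0)\}$. Denote its variance by $\sigma^2$, and the variance of $G\{\Psi(\theta_0)\}$ by $\sigma_G^2$.

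We have $H_{\gamma\gamma}=V_{\gamma\gamma}$, and $\partial\omega/\partial\gamma=-\omega\Psi^\gamma$ gives $H_{\beta\gamma}=V_{\beta\gamma}$. Hence $G\{\Psi(\theta_0)\}$ is the projection of $U$ on the span of $\Psi^\gamma(\theta_0)$, and is uncorrelated with the oracle's influence function. Thus $\sigma_G^2$ is the familiar gain from estimating the propensity score (Henmi and Eguchi, 2004).

### 2.2 Incremental estimator in a given order

Given an order $\pi$, relabel the sites so that site $k$ is the $k$th visited. For vectors $a_1,\dots,a_K$ put

$$
t_k=\sum_{j\le k}w_j,\qquad \bar a_k=\frac1{t_k}\sum_{j\le k}w_ja_j,\qquad \|a\|^2=\sum_kw_k|a_k|^2 .
$$

Let $\Psi_k(\theta)$ be the average of $\Psi(\theta)$ at site $k$, and let $x_k=\Psi_k(\theta_0)$.

The *relay* of Luo and Song (2020), applied to functions $f_1,\dots,f_K$, computes $\vartheta_1,\dots,\vartheta_K$ from

$$
w_kf_k(\vartheta_k)+S_{k-1}(\vartheta_{k-1}-\vartheta_k)=0,\qquad S_k=-\sum_{j\le k}w_jf_j'(\vartheta_j),\qquad S_0=0. \tag{1}
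$$

## 3 Implementation

### 3.1 Two- and three-round algorithms

Algorithm 2R applies (1) to $f_k=\Psi_k^\gamma$ and obtains $\hat\gamma_1,\dots,\hat\gamma_K$. It then applies (1), in the same order, to $f_k=\Psi_k^\beta(\hat\gamma_K,\cdot)$. The three-round algorithm has the same point estimate and uses its last round for the variance.

### 3.2 One-round algorithms

The one-round algorithm of Hu et al. has two readings, and we treat both.

- The *joint* algorithm J applies (1) to $f_k=\Psi_k$. This is their equation (2), and it is also the method of Shi and Luo (2021).
- The *plug-in* algorithm P applies (1) to $f_k=\Psi_k^\beta(\hat\gamma_k,\cdot)$, with the running estimate $\hat\gamma_k$. This follows the description in their Section 3.3 and Figure 2.

The two differ in whether the off-diagonal block of the sensitivity matrix enters the update. For any algorithm, $\hat\theta_\pi$ and $\hat\tau_\pi$ denote the final estimates under order $\pi$.

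## 4 Large-sample Properties

Limits are taken as $N\to\infty$, and $K$ and the $n_j$ may depend on $N$.

**Assumption 2.** $\min_jn_j/(1+\log K)\to\infty$.

Under Assumptions 1 and 2, with probability tending to one, every step has a unique root in every order (Section S.2). We begin with a fixed number of sites.

**Theorem 1.** *Suppose Assumption 1 holds, $K\ge2$ is fixed, and the $w_j$ converge to positive limits, also written $w_j$. Let $\zeta_0,\dots,\zeta_K$ be independent standard normal variables, and attach $z_j=\zeta_j/w_j^{1/2}$ to site $j$. For algorithm P, jointly over all orders,*

$$
N^{1/2}(\hat\tau_\pi-\tau_0)\xrightarrow{d}\sigma\zeta_0+\sigma_G\sum_kw_k(z_k-\bar z_k).
$$

*For a fixed order the limit has variance*

$$
\sigma^2+(1-R_\pi)\sigma_G^2,\qquad R_\pi=\sum_kw_k^2/t_k<1 .
$$

*The fraction $R_\pi$ is maximized by visiting the sites in decreasing order of size.*

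Algorithm P therefore keeps only the fraction $R_\pi$ of the gain from estimating the propensity score. If $\sigma_G>0$, it is not equivalent to the oracle in this setting, whereas J is, by Theorem 4.

For J and 2R the effect of order is quadratic. Write $\mathcal T[v]=\mathcal T(v,v)$ for a bilinear map $\mathcal T$. With second derivatives of $\Lambda$ taken at $\theta_0$, define

$$
B^{\rm J}(x)=\Lambda''[H^{-1}x],\qquad
B^{\rm 2R}(x)=\begin{pmatrix}\Lambda^\gamma_{\gamma\gamma}[H_{\gamma\gamma}^{-1}x^\gamma]\\ \Lambda^\beta_{\beta\beta}[H_{\beta\beta}^{-1}x^\beta]\end{pmatrix}.
$$

For either algorithm let $q(x)=-\tfrac12\{H^{-1}B(x)\}_\tau$. Let $\lambda_-\le0\le\lambda_+$ be the minimum and maximum of $q$ on $\{x:x^\top V^{-1}x\le1\}$.

**Assumption 3.** $K\to\infty$, and the empirical distribution of the relative sizes $s_j=Kw_j$ converges weakly to a distribution $\nu$ on $(0,\infty)$ with mean one.

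Let $S$ have distribution $s\,\nu(ds)$ and let $\zeta$ be an independent standard normal variable. Let $m(t)$ be the mean of $\zeta/S^{1/2}$ given that it lies in its upper tail of probability $t$. Put

$$
\kappa_r=\int_0^1m(t)^r\,dt\qquad(r=1,2).
$$

**Theorem 2.** *Under Assumptions 1–3, the following sets converge in probability in Hausdorff distance:*

$$
\begin{aligned}
\{(N/K)^{1/2}(\hat\tau_\pi-\hat\tau^{\rm ora}):\text{all }\pi\}&\to[-\kappa_1\sigma_G,\ \kappa_1\sigma_G]&&\text{for P},\\
\{(N/K)(\hat\tau_\pi-\hat\tau^{\rm ora}):\text{all }\pi\}&\to[\kappa_2\lambda_-,\ \kappa_2\lambda_+]&&\text{for J and 2R}.
\end{aligned}
$$

*Each nonzero endpoint is attained in the limit by sorting the sites on a fixed linear function of $x_j$. For P this function is $\pm G(x_j)$.*

The coefficients of $G$ depend on the population, but $G(x_j)$ involves no observed outcome. Blinding the analyst to outcomes therefore does not by itself protect algorithm P.

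Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function.

**Theorem 3.** *For equal sizes, $\kappa_r=\int\phi^{r+1}/\bar\Phi^r$, so that $\kappa_1\approx0.9032$ and $\kappa_2\approx1.1913$. For every distribution $\nu$ on $(0,\infty)$ with mean one,*

$$
\int_{-\infty}^{\infty}\frac{\phi(x)^3}{\bar\Phi(x)^2}\,dx\ \le\ \kappa_2\ \le\ 2 .
$$

*The lower bound is attained only when $\nu$ is a point mass, and the upper bound cannot be reduced.*

For J and 2R, equal sites thus leave the least room for manipulation, and no limiting size distribution enlarges it by more than a factor $1.68$. The last theorem does not need Assumption 3.

**Theorem 4.** *Under Assumptions 1 and 2, the following hold for J and 2R.*

*(a) We have $\max_\pi|\hat\theta_\pi-\hat\theta^{\rm ora}|=O_p(K/N)$. If $q\not\equiv0$, then*

$$
\max_\pi|\hat\tau_\pi-\hat\tau^{\rm ora}|=o_p(N^{-1/2})\quad\text{if and only if}\quad K=o(N^{1/2}).
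$$

*(b) For any nonrandom list $\Pi$ of orders,*

$$
\max_{\pi\in\Pi}|\hat\theta_\pi-\hat\theta^{\rm ora}|=O_p\{(\log N+\log|\Pi|)/N\}.
$$

*(c) If $\tilde\theta_\pi$ is one Newton step for the pooled equation from $\hat\theta_\pi$, then $\max_\pi|\tilde\theta_\pi-\hat\theta^{\rm ora}|=O_p(K^2/N^2)$.*

At most $K^{2M}$ orders can be reached from a prespecified one by relocating $M$ sites. By (b), relocating them after seeing the data is harmless when $M\log K=o(N^{1/2})$. This covers replacing the starting site.

Part (c) applies the usual one-step idea (Huang and Huo, 2015). The third round of COLA already sums sensitivity matrices at the final estimate. If it also sums the estimating functions and takes this step, every order matches the oracle when $K=o(N^{3/4})$.

## 5 Numerical Illustrations

The figures here and in Section 6 evaluate limit formulas and are not simulation results.

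For equal sites, $R_\pi=K^{-1}\sum_{k\le K}1/k$. This is $0.52$ for four sites and tends to zero as $K$ grows. The order-dependent term of Theorem 1 becomes

$$
\sigma_GK^{-1/2}\sum_k\Big(1-\sum_{l=k}^K\frac1l\Big)\zeta_k ,
$$

whose coefficients are, up to sign, the centered scores of Savage (1956). Its extremes occur when the $\zeta_k$ are sorted. For four sites the expected distance between them is $2.04\,\sigma_G$, however large the sites are.

Hu et al. simulate sites of sizes $100,80,80,50,50$, for which $R_\pi=0.49$. With equal prevalence they report empirical standard errors of $0.283$ for one round and $0.271$ for two. This is the direction predicted for P, although finite-sample effects could also explain it.

## 6 Application to Tests and the Causal Odds Ratio

Let $T_\pi=N^{1/2}(\hat\tau_\pi-\tau_0)/\hat\sigma_\pi$ be the Wald statistic, where $\hat\sigma_\pi^2$ is the sandwich estimate for the stacked function $\Psi$, accumulated at running or final estimates.

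**Corollary.** *Suppose Assumptions 1–3 hold.*

*(a) For P with $\sigma_G>0$, $\max_\pi T_\pi\to\infty$ and $\min_\pi T_\pi\to-\infty$ in probability.*

*(b) For J and 2R, if $K/N^{1/2}\to c<\infty$, then*

$$
(\min_\pi T_\pi,\ \max_\pi T_\pi)\xrightarrow{d}(\zeta+c\kappa_2\lambda_-/\sigma,\ \zeta+c\kappa_2\lambda_+/\sigma).
$$

*(c) If $g=\operatorname{expit}$ and $(1-2\mu_0)(1-2\mu_1)>0$, then $\lambda_-<0<\lambda_+$ for J and 2R. If also $K/N^{1/2}\to\infty$, the conclusion of (a) holds for them.*

*Proof.* Section S.2 shows that $\hat\sigma_\pi\to\sigma$ in probability uniformly in $\pi$, so the limits follow from Theorem 2.

For the signs in (c), take $x^\gamma=0$ and put $u_a=(1,a)H_{\beta\beta}^{-1}x^\beta$. We have $\Lambda^\beta(\gamma_0,\beta)=\sum_a(1,a)^\top\{\mu_a-g(\alpha+a\tau)\}$ and $g''/g'=1-2g$. For both algorithms this gives

$$
q(x)=\tfrac12\{(1-2\mu_1)u_1^2-(1-2\mu_0)u_0^2\}. \tag{2}
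$$

Since $(u_0,u_1)$ ranges over $\mathbb R^2$, $q$ takes both signs. ∎

By (2), the condition $q\not\equiv0$ holds for the log odds ratio whenever $(\mu_0,\mu_1)\ne(1/2,1/2)$.

As an example, take a 1:1 randomized trial with an intercept-only propensity model and a binary outcome with risk $\mu$ in both arms. Put $v=\mu(1-\mu)$. Then $H_{\beta\gamma}=0$ and $\sigma^2=4/v$, and for 2R equation (2) gives $\lambda_\pm=\pm|1-2\mu|/v$.

Let $\mu=0.1$ and $c=1/2$, which corresponds to 100 equal sites of 400 patients. The order can shift the Wald statistic by $0.79$ in either direction. The limiting probability that some order rejects the true null hypothesis at the two-sided 5% level is 24%.

## 7 Discussion

The order of the sites belongs in the analysis plan. Under our assumptions, joint or multi-round updating matches the oracle in a prespecified order and tolerates limited changes to it. An unrestricted choice is safe only for fewer sites, and the plug-in algorithm can be sensitive to order with as few as two.

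The results require homogeneous sites, bounded data and fixed dimension, and they do not cover sites of bounded size. The exact constants also require Assumption 3. We have not shown that the range $K=o(N^{3/4})$ for the Newton correction is sharp.

## Supplementary Material

Throughout, $c$ denotes a constant that does not depend on $K$, the weights or the order.

### S.1 Two deterministic lemmas

The first lemma is the classical weighted Hardy inequality (Hardy, Littlewood and Pólya, 1952, Ch. IX). We also use its integral form, $\int_0^1(t^{-1}\int_0^tf)^2dt\le4\int_0^1f^2$.

**Lemma 1.** $\|\bar a\|\le2\|a\|$.

*Proof.* Since $w_ka_k=t_k\bar a_k-t_{k-1}\bar a_{k-1}$,

$$
2w_ka_k^\top\bar a_k-w_k|\bar a_k|^2=t_k|\bar a_k|^2-t_{k-1}|\bar a_{k-1}|^2+t_{k-1}|\bar a_k-\bar a_{k-1}|^2 .
$$

The sum over $k$ is nonnegative. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *Fix an invertible matrix $D$, a bilinear map $\mathcal T$ and $b>0$. There are $\epsilon_0,\rho,c>0$, depending only on these, with the following property. Let $f_1,\dots,f_K$ be $C^3$ on the unit ball, with second and third derivatives bounded by $b$, and suppose*

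$$
|f_k(0)|,\quad|f_k'(0)+D|,\quad|f_k''(0)-\mathcal T|\ \le\ \epsilon\le\epsilon_0 .
$$

*Put $y_k=D^{-1}t_k^{-1}\sum_{j\le k}w_jf_j(0)$ and $h=|\sum_kw_kf_k'(0)+D|$. Then each step of (1) has exactly one root $\delta_k$ with $|\delta_k|\le\rho$, and*

$$
\max_k|\delta_k|\le c\epsilon,\qquad\|\delta-y\|\le c\epsilon\|y\|, \tag{S1}
$$

$$
\Big|D(\delta_K-y_K)+\tfrac12\sum_kw_k\mathcal T[y_k]\Big|\le c\{\epsilon\|y\|^2+(h+\|y\|)|y_K|\}. \tag{S2}
$$

*Proof.* Let

$$
r_k=f_k(0)-f_k(\delta_k)+f_k'(\delta_k)\delta_k=\int_0^1s\,f_k''(s\delta_k)[\delta_k]\,ds,
$$

so that $|r_k|\le b|\delta_k|^2/2$. Equation (1) says that $S_k\delta_k-S_{k-1}\delta_{k-1}=w_k\{f_k(0)-r_k\}$. Therefore

$$
t_k^{-1}S_k\delta_k=Dy_k-\bar r_k . \tag{S3}
$$

Suppose $|\delta_j|\le4|D^{-1}|\epsilon$ for all $j<k$. Step $k$ seeks a zero of

$$
F(\delta)=t_k^{-1}\{w_kf_k(\delta)+S_{k-1}(\delta_{k-1}-\delta)\}.
$$

By (S3) at $k-1$, $|F(0)|\le\epsilon+8b|D^{-1}|^2\epsilon^2\le2\epsilon$ for small $\epsilon_0$. The derivative $F'(\delta)$ is a convex combination of $f_k'(\delta)$ and the $f_j'(\delta_j)$. For small $\rho$ and $\epsilon_0$, it is within $1/(2|D^{-1}|)$ of $-D$ on $|\delta|\le\rho$. So $\delta\mapsto\delta+D^{-1}F(\delta)$ is a contraction of that ball with factor $1/2$. Its fixed point has norm at most $4|D^{-1}|\epsilon$, which completes the induction.

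It follows that $|t_k^{-1}S_k-D|\le c\epsilon$ and $|r_k|\le c\epsilon|\delta_k|$. Then (S3) and Lemma 1 give $\|\delta-y\|\le c\epsilon\|\delta\|$. For small $\epsilon_0$ this yields $\|\delta\|\le2\|y\|$ and (S1).

Finally, (S1) and (S3) give

$$
\sum_kw_kr_k=\tfrac12\sum_kw_k\mathcal T[y_k]+O(\epsilon\|y\|^2),\qquad|S_K-D|\le h+2b\|y\|,\qquad|\delta_K|\le c(|y_K|+\|y\|^2).
$$

Insert these in (S3) at $k=K$ and use $h+\|y\|\le c\epsilon$ to obtain (S2). ∎

### S.2 An expansion that is uniform in the order

Put $\epsilon=\{(1+\log K)/\min_jn_j\}^{1/4}$, so that $N^{-1/2}\le\epsilon\to0$. Define

$$
\ell_\pi=\|\bar x\|,\qquad\mathcal R_\pi=\epsilon\ell_\pi^2+N^{-1/2}\ell_\pi+N^{-1}.
$$

The norm $\|x\|$ does not depend on $\pi$, and $E\|x\|^2=K\operatorname{tr}(V)/N$. By Lemma 1,

$$
\max_\pi\ell_\pi^2\le4\|x\|^2=O_p(K/N). \tag{S4}
$$

Below, $O_p(a_\pi)$ means a term bounded by $a_\pi$ times an $O_p(1)$ variable that does not depend on $\pi$.

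**Lemma 3.** *Under Assumptions 1 and 2,*

$$
\hat\theta_\pi-\hat\theta^{\rm ora}=-\tfrac12H^{-1}\sum_kw_kB(\bar x_k)+O_p(\mathcal R_\pi)\qquad\text{for J and 2R}, \tag{S5}
$$

$$
\hat\tau_\pi-\hat\tau^{\rm ora}=\sum_kw_kG(x_k-\bar x_k)+O_p\{\epsilon(\ell_\pi+N^{-1/2})\}\qquad\text{for P}. \tag{S6}
$$

*Proof.* The function $\Psi$ and its first three derivatives are uniformly bounded on compact parameter sets. Consider the event that every site average of $\Psi$, $\Psi'$ and $\Psi''$ at $\theta_0$ is within $\epsilon$ of its mean. By Hoeffding's inequality its complement has probability at most $cK\exp\{-(1+\log K)/(c\epsilon^2)\}\to0$. We work on this event, where $\ell_\pi\le\epsilon$. The pooled averages do not depend on $\pi$ and are within $O_p(N^{-1/2})$ of their means.

*Oracle and J.* Lemma 2 for a single pooled site gives

$$
\hat\theta^{\rm ora}-\theta_0=H^{-1}\bar x_K+O_p(N^{-1}). \tag{S7}
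$$

For J, use $f_k(\delta)=\Psi_k(\theta_0+\delta)$, $D=H$ and $\mathcal T=\Lambda''$. Both $h$ and $|y_K|$ are $O_p(N^{-1/2})$, so (S2) and (S7) give (S5).

*Algorithm 2R.* Put $\eta_k=\hat\gamma_k-\gamma_0$. The same argument for the first round gives

$$
H_{\gamma\gamma}\eta_K=\bar x_K^\gamma-\tfrac12\sum_kw_kB(\bar x_k)^\gamma+O_p(\mathcal R_\pi).
$$

Thus $|\eta_K|=O_p(N^{-1/2}+\ell_\pi^2)$, and $|\eta_K|\le c\epsilon$ by (S1).

In the second round, Lemma 2 applies to $f_k(\delta)=\Psi_k^\beta(\hat\gamma_K,\beta_0+\delta)$ with $D=H_{\beta\beta}$, $\mathcal T=\Lambda^\beta_{\beta\beta}$ and $c\epsilon$ in place of $\epsilon$. Here $f_k(0)=x_k^\beta+O(|\eta_K|)$, $h=O_p(N^{-1/2}+|\eta_K|)$, and

$$
H_{\beta\beta}y_K=\bar x_K^\beta-H_{\beta\gamma}\eta_K+O_p(N^{-1/2}|\eta_K|+|\eta_K|^2).
$$

So $h+\|y\|=O_p(\ell_\pi+N^{-1/2})$ and $|y_K|+|\eta_K|=O_p(N^{-1/2}+\ell_\pi^2)$. The product of these two bounds is $O_p(\mathcal R_\pi)$. Hence (S2) gives

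$$
H_{\beta\gamma}\eta_K+H_{\beta\beta}\delta_K=\bar x_K^\beta-\tfrac12\sum_kw_kB(\bar x_k)^\beta+O_p(\mathcal R_\pi).
$$

Stacking the two rounds and using (S7) proves (S5).

*Algorithm P.* By (S1), $\max_k|\eta_k|\le c\epsilon$ and $\|\eta-H_{\gamma\gamma}^{-1}\bar x^\gamma\|\le c\epsilon\ell_\pi$. Apply Lemma 2 to $f_k(\delta)=\Psi_k^\beta(\hat\gamma_k,\beta_0+\delta)$, for which

$$
f_k(0)=x_k^\beta-H_{\beta\gamma}\eta_k+O(\epsilon|\eta_k|).
$$

Lemma 1 gives $\|y\|\le c\ell_\pi$, and the Cauchy–Schwarz inequality gives

$$
H_{\beta\beta}y_K=\bar x_K^\beta-H_{\beta\gamma}H_{\gamma\gamma}^{-1}\sum_kw_k\bar x_k^\gamma+O(\epsilon\ell_\pi).
$$

By (S2), $|\delta_K-y_K|\le c(\ell_\pi^2+\epsilon|y_K|)=O_p\{\epsilon(\ell_\pi+N^{-1/2})\}$. Subtracting (S7) proves (S6). ∎

The roots used above are the only roots. Each step can be solved first in $\gamma$ and then in $\beta$, and each block is the gradient of a concave function. Its set of roots is convex, so an isolated root is unique.

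Also, all running estimates lie within $c\epsilon$ of $\theta_0$. The accumulated sensitivity and variability matrices, divided by $N$, are therefore within $c\epsilon$ of their pooled versions at $\theta_0$. This proves $\max_\pi|\hat\sigma_\pi-\sigma|=o_p(1)$.

### S.3 Proof of Theorem 1

By (S4), the remainder in (S6) is $o_p(N^{-1/2})$. The site averages of the oracle's influence function and of $G\{\Psi(\theta_0)\}$ are uncorrelated. The central limit theorem and (S7) then give the joint limit.

The variables $z_k-\bar z_k$ are recursive residuals (Brown, Durbin and Evans, 1975). For $j<k$, $\operatorname{cov}(z_k-\bar z_k,z_j)=-1/t_k$ does not depend on $j$, so they are uncorrelated. Their variances are $1/w_k-1/t_k$. Hence $\sum_kw_k(z_k-\bar z_k)$ has variance $1-R_\pi>0$.

Suppose adjacent sites have weights $a$ and $b$, and the earlier sites have total weight $t$. Visiting $a$ first rather than $b$ changes $R_\pi$ by

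$$
\frac{ab}{t+a+b}\Big(\frac a{t+a}-\frac b{t+b}\Big).
$$

This is nonnegative when $a\ge b$, so decreasing order is optimal. ∎

### S.4 Proof of Theorem 2

*Step 1: standardization.* Put $\xi_j=n_j^{1/2}V^{-1/2}x_j$ and $z_j=\xi_j/s_j^{1/2}$. Write $q(V^{1/2}z)=z^\top Qz$ with $Q$ symmetric, and $-G(V^{1/2}z)=\sigma_Gu_G^\top z$ with $|u_G|=1$. Since $K\to\infty$, Lemma 3 and (S4) show that the two scaled differences equal

$$
\sigma_G\sum_kw_ku_G^\top\bar z_k\qquad\text{and}\qquad\sum_kw_k\bar z_k^\top Q\bar z_k \tag{S8}
$$

up to $o_p(1)$, uniformly in $\pi$.

Convergence in quadratic Wasserstein distance is equivalent to weak convergence together with convergence of second moments (Villani, 2009, Theorem 6.9). Since $\min_jn_j\to\infty$, on an enlarged probability space there are independent $\zeta_j\sim N(0,I_d)$ with $\max_jE|\xi_j-\zeta_j|^2\to0$. Setting $z_j^*=\zeta_j/s_j^{1/2}$, we have

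$$
\|z-z^*\|^2=K^{-1}\sum_j|\xi_j-\zeta_j|^2=o_p(1). \tag{S9}
$$

This step uses only Assumptions 1 and 2 and $K\to\infty$.

*Step 2: the limiting distribution of the sites.* By Assumption 3, the distribution with mass $w_j$ at $s_j$ converges weakly to the probability measure $s\,\nu(ds)$. Its tightness implies $w_{\max}=\max_jw_j\to0$.

Let $Z$ be a standard normal vector in $\mathbb R^d$ divided by an independent $S^{1/2}$. For bounded continuous $\psi$, the sum $\sum_jw_j\psi(z_j^*)$ has variance $O(w_{\max})$ and mean tending to $E\psi(Z)$. Moreover $\|z^*\|^2=K^{-1}\sum_j|\zeta_j|^2\to d=E|Z|^2$ in probability.

Let $\mathcal W$ be the Wasserstein distance between the law of $Z$ and the distribution with mass $w_j$ at $z_j$. The preceding facts and (S9) give $\mathcal W=o_p(1)$.

*Step 3: a bound for every order.* The function $m$ is nonnegative, decreasing and, by Hardy's inequality, square integrable. With $m_k=m(t_k)$,

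$$
\int_{w_{\max}}^1m^r\le\sum_kw_km_k^r\le\kappa_r\qquad(r=1,2). \tag{S10}
$$

Given the data, couple $Z$ with a random site $I$ so that $\operatorname{pr}(I=j)=w_j$ and $E|z_I-Z|^2=\mathcal W^2$. Put $z_j'=E(Z\mid I=j)$, so that $\|z-z'\|\le\mathcal W$.

In any order, $\bar z_k'$ is the mean of $Z$ on an event of probability $t_k$. Every unit projection of $Z$ is distributed as $\zeta/S^{1/2}$, and its mean on such an event is at most $m(t_k)$. Thus $|\bar z_k'|\le m_k$, and Lemma 1 gives

$$
|\bar z_k|\le m_k+\Delta_k,\qquad\|\Delta\|\le2\mathcal W, \tag{S11}
$$

where $\Delta_k=|\bar z_k-\bar z_k'|$. By (S10) and (S11), all values of (S8) lie within $o_p(1)$ of the stated intervals.

*Step 4: the endpoints.* Fix a unit vector $u$ and sort the sites by decreasing $u^\top z_j$. Let $f$ be the decreasing quantile function of $\zeta/S^{1/2}$, and let $a_k$ be its average on $(t_{k-1},t_k]$. Then $\bar a_k=m_k$.

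On the line, the Wasserstein distance is the $L^2$ distance between quantile functions. So $\|u^\top z-a\|\le\mathcal W$ by Jensen's inequality, and $\|u^\top\bar z-m\|\le2\mathcal W$ by Lemma 1. By (S11), the part of $\bar z$ orthogonal to $u$ has squared norm at most

$$
(\|m\|+2\mathcal W)^2-(\|m\|-2\mathcal W)_+^2=o_p(1).
$$

Hence $\|\bar z-mu\|=o_p(1)$. Taking $u=\pm u_G$, or an extreme eigenvector of $Q$, and using (S10) gives every nonzero endpoint.

A zero endpoint is attained by decreasing order of size. In that order $w_k/t_k\le1/k$, so $E\|\bar z\|^2=dK^{-1}\sum_kw_k/t_k\to0$.

*Step 5: the interior.* By (S11),

$$
\max_{\pi,k}w_k|\bar z_k|^2\le2\int_0^{w_{\max}}m^2+8\mathcal W^2=o_p(1),
$$

and so $\max_{\pi,k}w_k|\bar z_k|=o_p(1)$ as well. Exchanging two adjacent sites changes only two terms of either sum in (S8). The two endpoint orders are joined by a sequence of such exchanges, along which all increments are uniformly $o_p(1)$. This proves Hausdorff convergence. ∎

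### S.5 Proof of Theorem 3

For equal sizes, $m\{\bar\Phi(x)\}=\phi(x)/\bar\Phi(x)$, which gives the stated integrals. In general, let $f$ be as in Step 4 and put $F(t)=\int_0^tf=t\,m(t)$. We have $\int f^2=E(1/S)=1$ and $f(1-t)=-f(t)$. Hardy's inequality gives $\kappa_2\le4\int f_+^2=2$.

Since $F(1)=0$ and $F(t)^2/t\to0$ as $t\to0$, integration by parts and symmetry give

$$
\kappa_2=\int_0^1\frac{2Ff}t\,dt=I_1-I_2,\qquad I_1=\int_0^{1/2}\frac{2Ff}t\,dt,
$$

$$
I_2=\int_0^{1/2}\frac{2Ff}{1-t}\,dt=2F(1/2)^2-\int_0^{1/2}\frac{F^2}{(1-t)^2}\,dt .
$$

A superscript $\circ$ will mark the equal-size case. We show that $I_2\le I_2^\circ$ and $I_1\ge I_1^\circ$.

Let $b_\nu=E(S^{-1/2})=\int s^{1/2}\,d\nu$. Then $b_\nu\le1$, with equality only for a point mass. We have $F(1/2)=b_\nu F^\circ(1/2)$. Integrating $\zeta/S^{1/2}$ over the event that $\zeta$ lies in its own upper $t$-tail shows that $F(t)\ge b_\nu F^\circ(t)$. Hence

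$$
I_2\le b_\nu^2I_2^\circ,\qquad\text{where }I_2^\circ>0. \tag{S12}
$$

At $v>0$, the survival function, upper partial mean and density of $\zeta/S^{1/2}$ are

$$
P_0=\int s\,\bar\Phi(vs^{1/2})\,d\nu,\qquad P_1=\int s^{1/2}\phi(vs^{1/2})\,d\nu,\qquad p=\int s^{3/2}\phi(vs^{1/2})\,d\nu .
$$

Substituting $t=P_0(v)$ gives $I_1=\int_0^\infty2vP_1p/P_0\,dv$.

Let $\varphi=\phi/\bar\Phi$, and let $E_v$ denote expectation under the probability measure $s\,\bar\Phi(vs^{1/2})\,\nu(ds)/P_0$. Then

$$
P_1/P_0=E_v\{s^{-1/2}\varphi(vs^{1/2})\},\qquad p/P_0=E_v\{s^{1/2}\varphi(vs^{1/2})\}.
$$

The second integrand increases in $s$, because the normal hazard $\varphi$ is increasing. The first decreases, because $x/\varphi(x)=\int_0^\infty\exp\{-y-y^2/(2x^2)\}\,dy$ increases for $x>0$. Their covariance is therefore nonpositive, so

$$
\frac{P_1p}{P_0}\ge P_0\,E_v\{\varphi(vs^{1/2})^2\}=\int s\,\frac{\phi^2}{\bar\Phi}(vs^{1/2})\,d\nu .
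$$

Multiply by $2v$, integrate, and substitute $x=vs^{1/2}$. This gives $I_1\ge\int_0^\infty2x\phi^2/\bar\Phi\,dx=I_1^\circ$. Together with (S12), it proves the lower bound and its equality case.

For sharpness of the upper bound, let $\nu$ have density $1/(s\log L)$ on $[a,aL]$, where $a=(\log L)/(L-1)$, and let $L\to\infty$. Then $b_\nu^2\sim4/\log L$, so $I_2\to0$. Direct integration gives

$$
\frac{P_1(v)}{vP_0(v)}=\frac{\int\phi(x)\,dx}{\int x\bar\Phi(x)\,dx},
$$

with both integrals over $[va^{1/2},v(aL)^{1/2}]$.

Now $I_1$ is the mean of this ratio when $v$ has density $2v^2p(v)$ on $(0,\infty)$. That is the density of $\chi_3/s^{1/2}$, where $s\sim\nu$ and $\chi_3$ is an independent chi variable with three degrees of freedom. The limits of integration therefore tend in probability to $0$ and $\infty$, and the ratio tends to $(1/2)/(1/4)=2$. Fatou's lemma gives $\liminf\kappa_2\ge2$. ∎

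### S.6 Proof of Theorem 4

In every order,

$$
\sum_kw_k/t_k\le\sum_{i\le N}1/i\le1+\log N. \tag{S13}
$$

(a) The upper bound, and with it sufficiency, follows from (S4) and (S5).

For necessity, pass to a subsequence on which $K/N^{1/2}$ is bounded away from zero. Step 1 of Section S.4 applies. By (S9) and Lemma 1, we may replace $z$ by $z^*$ in (S8), with an error that is uniformly $o_p(1)$.

Let $u$ be a unit eigenvector of $Q$ with eigenvalue $\lambda\ne0$, and sort the sites by decreasing $u^\top z_j^*$. Then $u^\top\bar z_k^*\ge u^\top z_k^*$, so

$$
\|u^\top\bar z^*\|^2\ge K^{-1}\sum_j(u^\top\zeta_j)_+^2=\tfrac12+o_p(1).
$$

The components of the $\zeta_j$ orthogonal to $u$ are independent of this order. Their contribution to $\|\bar z^*\|^2$ has conditional mean $(d-1)K^{-1}\sum_kw_k/t_k$, which tends to zero by (S13). Therefore

$$
\max_\pi|\hat\tau_\pi-\hat\tau^{\rm ora}|\ge\{|\lambda|/2-o_p(1)\}K/N,
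$$

which is not $o_p(N^{-1/2})$.

(b) We use the Gaussian linearization of Hsu, Kakade and Zhang (2012). Fix an order and one coordinate of $\Psi(\theta_0)$, bounded in absolute value by $b$. Let $v\in\mathbb R^K$ collect that coordinate of the vectors $n_j^{1/2}x_j$.

The contribution of this coordinate to $N\ell_\pi^2$ is $|\Gamma v|^2$, where $\Gamma_{kj}=(w_kw_j)^{1/2}/t_k$ for $j\le k$ and $\Gamma_{kj}=0$ otherwise. The eigenvalues of $\Gamma\Gamma^\top$ are at most 4 by Lemma 1, and their sum is at most $1+\log N$ by (S13).

Let $a=1/(16b^2)$ and let $\zeta\sim N(0,I_K)$ be independent of the data. By Hoeffding's lemma,

$$
E\exp(a|\Gamma v|^2)=E\exp\{(2a)^{1/2}\zeta^\top\Gamma v\}\le E\exp(|\Gamma^\top\zeta|^2/16)\le\exp\{(1+\log N)/8\}.
$$

Markov's inequality and a union bound over coordinates and over $\Pi$ give $\max_{\pi\in\Pi}N\ell_\pi^2=O_p(\log N+\log|\Pi|)$. Now apply (S5).

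(c) On the event of Section S.2, the pooled estimating function has bounded second derivative and a Jacobian with bounded inverse near $\theta_0$. Taylor's theorem gives $|\tilde\theta_\pi-\hat\theta^{\rm ora}|\le c|\hat\theta_\pi-\hat\theta^{\rm ora}|^2$ for all $\pi$. Apply (a). ∎
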